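# Convergence Radius of the Ulm-like Cayley Transform Method for Random Inverse Toeplitz Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Ulm-like Cayley transform method has been tested by drawing a random symmetric Toeplitz matrix of order $n$ and recovering it from its spectrum and the first few decimals of its entries. We ask how many decimals are needed. For a first column that is uniform on $[0,10]^n$, we prove that, with high probability and in exact arithmetic, $O(\log n)$ decimals give root-quadratic convergence. This order is also necessary if every initial guess of that accuracy is to lead back to the drawn matrix. The proof rests on a deterministic fact: the Jacobian determinant of the power sums of the eigenvalues has only real roots as a polynomial in the first off-diagonal entry. It follows that, if this one entry has a conditional density bounded by $\rho$, then two eigenvalues are closer than $\varepsilon$ with probability at most $3\rho n^3\varepsilon$.*

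**Keywords.** *inverse eigenvalue problem, Ulm-like Cayley transform method, random Toeplitz matrix, convergence radius, eigenvalue gap.*

## 1 Introduction

Let $n\ge3$. For $\mathbf c=(c_1,\ldots,c_n)^T\in\mathbb R^n$, let

$$A(\mathbf c)=\sum_{j=1}^n c_jA_j=\big(c_{|i-j|+1}\big)_{i,j=1}^n \tag{1.1}$$

be the symmetric Toeplitz matrix with first column $\mathbf c$, and let $\lambda_1(\mathbf c)\le\cdots\le\lambda_n(\mathbf c)$ be its eigenvalues. Given $\lambda_1^*\le\cdots\le\lambda_n^*$, the inverse Toeplitz eigenvalue problem asks for a vector $\mathbf c^*$ with

$$\lambda_i(\mathbf c^*)=\lambda_i^*\quad\text{for } i=1,\ldots,n. \tag{1.2}$$

Landau [13] proved that a solution always exists.

Problem (1.2) is a standard test for locally convergent methods [3, 6, 17]. These include the Cayley transform method of Friedland, Nocedal and Overton [10], its inexact version [3], and the Ulm-like version of Shen and Li [17], in which matrix products replace the Jacobian equations. Later work treats multiple eigenvalues [18], removes the Cayley transforms [1], and reaches cubic order for the related singular value problem [9]. For distinct eigenvalues, the convergence theorems provide a neighborhood of $\mathbf c^*$ whose size depends on the least eigenvalue gap and on the norm of the inverse Jacobian. They do not say how these two quantities behave as $n$ grows.

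The experiments in [17] make this a concrete question. There the entries of $\mathbf c^*$ are drawn at random from $[0,10]$, and the initial guess keeps two, three and five decimals for $n=100$, $200$ and $300$. (The first size is printed once as 30, which we read as 100.) These figures are compatible with linear growth, and hence with an exponentially small domain of convergence. *How many correct decimals does the method need?*

In this paper we show that the answer is of order $\log n$. Let $\mathbf c^*$ be uniform on $[0,10]^n$, and let $r(\mathbf c^*)$ be the largest radius, in the maximum norm, within which the method of [17] recovers $\mathbf c^*$ in exact arithmetic (see Definition 2.1). We prove that, with probability at least $1-2\eta$,

$$\frac{\eta^2}{720\,n^{17/2}}\le r(\mathbf c^*)\le160\sqrt{\frac{\ln(2n/\eta)}{n}}. \tag{1.3}$$

The lower bound is the main part. It uses only the randomness of $c_2^*$, so the other entries may be chosen in $[0,10]$ by an adversary.

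The lower bound requires polynomial estimates for the least gap and for the inverse Jacobian. To our knowledge, neither was available for random Toeplitz matrices. The spectral norm has been estimated in [15] and the limiting eigenvalue density in [16], but the work on spacings that we know is numerical or heuristic [4, 11]. General results on tubes around hypersurfaces [5] bound the distance from a random problem to the ill-posed set. They give no bound on gaps or Jacobians until that distance has been related to them.

Our main tool is that both quantities are controlled by one symmetric matrix pencil, in which the coefficient of $c_2$ is positive definite. We can then average over $c_2$, in the manner introduced by Wegner [21] and applied to the density of Toeplitz eigenvalues by Sen and Virág [16]. Here the averaging is applied to an operator on a space of dimension $n(n-1)/2$, rather than to $A(\mathbf c)$ itself.

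Section 2 recalls the method. Section 3 contains the estimates of the conditioning, Section 4 proves convergence, and Section 5 completes the proof of (1.3).

## 2 The method and its convergence radius

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. The Frobenius inner product and norm are $\langle X,X'\rangle=\operatorname{tr}(X^TX')$ and $\|X\|_F$. We put $[X,X']=XX'-X'X$, and $\mathbf d(X)$ is the vector of diagonal entries of $X$. The second coordinate vector is $\mathbf e_2$, and $\mathbf 1$ is the vector of ones. Counting the entries in (1.1) gives

$$\sqrt2\,\|\mathbf c\|\le\|A(\mathbf c)\|_F\le\sqrt{2n}\,\|\mathbf c\|. \tag{2.1}$$

For an orthogonal matrix $P$, define $J_P\in\mathbb R^{n\times n}$ by

$$J_P\mathbf x=\mathbf d\big(P^TA(\mathbf x)P\big)\quad\text{for each }\mathbf x\in\mathbb R^n.$$

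By (2.1), for orthogonal $P$ and $P'$,

$$\|J_P\|\le\sqrt{2n}\quad\text{and}\quad\|J_P-J_{P'}\|\le2\sqrt{2n}\,\|P-P'\|. \tag{2.2}$$

Let $Q(\mathbf c)=[\mathbf q_1(\mathbf c),\ldots,\mathbf q_n(\mathbf c)]$ be an orthogonal matrix of eigenvectors of $A(\mathbf c)$, ordered as the eigenvalues are, and put $J(\mathbf c)=J_{Q(\mathbf c)}$. When the eigenvalues are distinct, $J(\mathbf c)$ is the Jacobian matrix of the eigenvalue map. We call $\mathbf c$ *well posed* if the eigenvalues of $A(\mathbf c)$ are distinct and $J(\mathbf c)$ is nonsingular. These are the two hypotheses of [17, Theorem 3.1]. The least gap and the spread are

$$g(\mathbf c)=\min_i\big(\lambda_{i+1}(\mathbf c)-\lambda_i(\mathbf c)\big),\qquad s(\mathbf c)=\lambda_n(\mathbf c)-\lambda_1(\mathbf c).$$

Let $\boldsymbol\lambda^*=(\lambda_1^*,\ldots,\lambda_n^*)^T$ have distinct entries. The method of Shen and Li is the following.

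**Algorithm 1: Ulm-like Cayley transform method [17]**

1. Choose $\mathbf c^0$ and $B_0\in\mathbb R^{n\times n}$. Put $P_0=Q(\mathbf c^0)$ and $J_0=J_{P_0}$.
2. For $k=0,1,\ldots$:

   (a) Put $\mathbf c^{k+1}=\mathbf c^k-B_k(J_k\mathbf c^k-\boldsymbol\lambda^*)$.

   (b) Let $Y_k$ be the skew-symmetric matrix with
   $$[Y_k]_{ij}=\frac{[P_k^TA(\mathbf c^{k+1})P_k]_{ij}}{\lambda_j^*-\lambda_i^*}\quad\text{for } i\ne j.$$

   (c) Put $P_{k+1}=P_k(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$ and $J_{k+1}=J_{P_{k+1}}$.

   (d) Put $B_{k+1}=2B_k-B_kJ_{k+1}B_k$.

**Definition 2.1.** *Let $\mathbf c^*$ solve (1.2). A run of Algorithm 1* recovers *$\mathbf c^*$ if $\mathbf c^k\to\mathbf c^*$ and $J_k\mathbf c^k-\boldsymbol\lambda^*\to\mathbf 0$. The radius $r(\mathbf c^*)$ is the supremum of all $r\ge0$ such that the run with $B_0=J(\mathbf c^0)^{-1}$ recovers $\mathbf c^*$ for every well-posed $\mathbf c^0$ with $\|\mathbf c^0-\mathbf c^*\|_\infty<r$.*

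**Remark 2.1.** *The conclusions of [17, Theorem 3.1] include $\mathbf c^k\to\mathbf c^*$ and $I-B_kJ_k\to0$. They imply recovery, because $B_k^{-1}$ is then bounded for large $k$ and $J_k\mathbf c^k-\boldsymbol\lambda^*=B_k^{-1}(\mathbf c^k-\mathbf c^{k+1})$.*

## 3 Conditioning analysis

Let $\mathcal K$ be the space of real skew-symmetric $n\times n$ matrices. Let $\mathcal W$ be the space of real symmetric $n\times n$ matrices in which every diagonal has sum zero. Within the symmetric matrices, $\mathcal W$ is the orthogonal complement of the Toeplitz matrices. Both $\mathcal K$ and $\mathcal W$ have dimension $N=n(n-1)/2$. With $\Pi$ the orthogonal projection onto $\mathcal W$, define

$$L_{\mathbf c}:\mathcal K\to\mathcal W,\qquad L_{\mathbf c}K=\Pi[A(\mathbf c),K],\qquad \chi(\mathbf c)=\|L_{\mathbf c}^{-1}\|. \tag{3.1}$$

The operator norm is induced by the Frobenius norms, and $\chi(\mathbf c)=\infty$ if $L_{\mathbf c}$ is singular. Up to a fixed isomorphism, $L_{\mathbf c}$ is the operator obtained by linearizing the Toeplitz annihilator flow described in [7]. Unlike $J(\mathbf c)$, it is linear in $\mathbf c$.

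We need three lemmas. The first is a known weak-type inequality (see [2] for an operator version). We include its proof to fix the constant. Lebesgue measure on $\mathbb R$ is denoted by $\operatorname{meas}$.

**Lemma 3.1.** *Let $t_1,\ldots,t_N$ be real, and let $v_1,\ldots,v_N$ belong to a Euclidean space. Then, for each $\zeta>0$,*

$$\operatorname{meas}\Big\{t:\Big\|\sum_m\frac{v_m}{t-t_m}\Big\|>\zeta\Big\}\le\frac{12}{\zeta}\sum_m\|v_m\|.$$

*Proof.* Boole's identity (see [14]) states that, for $b_m\ge0$, the set where $|\sum_m b_m/(t-t_m)|>\zeta$ has measure $2\sum_m b_m/\zeta$. For real $b_m$ of either sign, we separate the positive from the negative coefficients and obtain the upper bound $4\sum_m|b_m|/\zeta$.

Let $E$ be the set in the lemma. Take $b_m=\langle\gamma,v_m\rangle$, where $\gamma$ is a standard Gaussian vector. For each $t\in E$, the sum $\sum_m b_m/(t-t_m)$ is a centered Gaussian variable with standard deviation greater than $\zeta$. Its modulus therefore exceeds $\zeta$ with probability at least $0.3$. Since $\mathbb E|b_m|\le0.8\|v_m\|$, Fubini's theorem gives $0.3\operatorname{meas}E\le3.2\sum_m\|v_m\|/\zeta$. $\square$

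**Lemma 3.2.** *The vector $\mathbf c$ is well posed if and only if $\chi(\mathbf c)<\infty$. In that case*

$$g(\mathbf c)\ge\frac1{\chi(\mathbf c)}\quad\text{and}\quad\|J(\mathbf c)^{-1}\|\le s(\mathbf c)\chi(\mathbf c). \tag{3.2}$$

*Proof.* We omit the argument $\mathbf c$. For $K\in\mathcal K$,

$$\big[Q^T[A,K]Q\big]_{ij}=(\lambda_i-\lambda_j)[Q^TKQ]_{ij}. \tag{3.3}$$

Suppose that $\chi<\infty$. For $K=\mathbf q_i\mathbf q_j^T-\mathbf q_j\mathbf q_i^T$ with $i\ne j$, (3.3) gives $\|L_{\mathbf c}K\|_F\le|\lambda_i-\lambda_j|\,\|K\|_F$. Hence $g\ge1/\chi$.

Let $\mathbf x\in\mathbb R^n$. Since the eigenvalues are distinct, (3.3) provides $K\in\mathcal K$ such that

$$A(\mathbf x)=Q\operatorname{diag}(J\mathbf x)Q^T+[A,K],$$

and the two terms on the right are orthogonal. Applying $\Pi$, which annihilates $A(\mathbf x)$, we obtain $\|K\|_F\le\chi\|J\mathbf x\|$. By (2.1), (3.3) and $s\chi\ge g\chi\ge1$,

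$$2\|\mathbf x\|^2\le\|J\mathbf x\|^2+s^2\|K\|_F^2\le2s^2\chi^2\|J\mathbf x\|^2.$$

Thus $\mathbf c$ is well posed and (3.2) holds.

Conversely, let $\mathbf c$ be well posed and let $L_{\mathbf c}K=0$. Then $[A,K]=A(\mathbf x)$ for some $\mathbf x$. The diagonal entries in (3.3) give $J\mathbf x=\mathbf 0$, so $\mathbf x=\mathbf 0$. The other entries then give $K=0$. $\square$

The third lemma is the key one. It diagonalizes all the operators $L_{\mathbf c+t\mathbf e_2}$ at once. The factors $1-zw$ and $z-w$ in its proof are the classical Toeplitz and Hankel displacement factors [12]. Integral arguments in one variable were used by Trench [19] to separate the eigenvalues in the case of a monotone symbol. Here no assumption is made on the symbol.

**Lemma 3.3.** *For each $\mathbf c\in\mathbb R^n$ there exist real numbers $t_1,\ldots,t_N$, a basis $\{K_m\}$ of $\mathcal K$ and a basis $\{W_m\}$ of $\mathcal W$ such that*

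$$\langle L_{\mathbf c+t\mathbf e_2}K_m,W_l\rangle=(t-t_m)\delta_{ml}\quad\text{for each }t\in\mathbb R, \tag{3.4}$$

$$\sum_m\|K_m\|_F^2\le\frac{n^3}4,\qquad\sum_m\|W_m\|_F^2\le\frac{n^3}4, \tag{3.5}$$

*and, for each $\mathbf y\in\mathbb R^N$,*

$$\Big\|\sum_my_mK_m\Big\|_F\le\frac n2\|\mathbf y\|,\qquad\Big\|\sum_my_mW_m\Big\|_F\le\frac n2\|\mathbf y\|. \tag{3.6}$$

*Proof.* Associate with a real matrix $X$ the polynomial $\widehat X(z,w)=\sum_{i,j}X_{ij}z^{i-1}w^{j-1}$. Put $z=e^{\mathrm i\theta}$ and $w=e^{\mathrm i\varphi}$, and let $\iint$ denote the mean over $(\theta,\varphi)\in[0,2\pi]^2$. The symbol of $A(\mathbf c)$ is

$$a_{\mathbf c}(\theta)=c_1+2\sum_{j=2}^nc_j\cos(j-1)\theta .$$

For real $n\times n$ matrices $X$ and $X'$, termwise integration gives

$$\langle[A(\mathbf c),X],X'\rangle=\iint\big(a_{\mathbf c}(\theta)-a_{\mathbf c}(\varphi)\big)\widehat X\,\overline{\widehat{X'}}. \tag{3.7}$$

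Let $\mathcal S$ be the space of real symmetric matrices of order $n-1$. It also has dimension $N$. For $S\in\mathcal S$, define the $n\times n$ matrices $K(S)$ and $W(S)$ by

$$\widehat{K(S)}=(z-w)\widehat S,\qquad\widehat{W(S)}=(1-zw)\widehat S .$$

The first polynomial is antisymmetric, so $K(S)\in\mathcal K$. The second is symmetric and vanishes at $w=1/z$, so $W(S)\in\mathcal W$. Both maps are injective. By dimension, they are isomorphisms onto $\mathcal K$ and $\mathcal W$.

For $|z|=|w|=1$ we have

$$(z-w)\overline{(1-zw)}=z+\bar z-w-\bar w=2\cos\theta-2\cos\varphi. \tag{3.8}$$

Consequently, the bilinear form $\beta_{\mathbf c}(S,S'):=\langle L_{\mathbf c}K(S),W(S')\rangle$ satisfies

$$\beta_{\mathbf c}(S,S')=\iint\big(a_{\mathbf c}(\theta)-a_{\mathbf c}(\varphi)\big)(2\cos\theta-2\cos\varphi)\,\widehat S\,\overline{\widehat{S'}}. \tag{3.9}$$

The weight in (3.9) is real, so exchanging $S$ and $S'$ conjugates the integral. The integral is real by the definition of $\beta_{\mathbf c}$. Hence $\beta_{\mathbf c}$ is symmetric.

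Since $a_{\mathbf e_2}(\theta)=2\cos\theta$, the weight for $\mathbf c=\mathbf e_2$ is a square. By (3.8),

$$\beta_{\mathbf e_2}(S,S)=\iint|1-zw|^2\,\big|\widehat{K(S)}\big|^2=\iint|z-w|^2\,\big|\widehat{W(S)}\big|^2. \tag{3.10}$$

Thus $\beta_{\mathbf e_2}$ is an inner product on $\mathcal S$. Choose a basis $\{S_m\}$ that is orthonormal for $\beta_{\mathbf e_2}$ and diagonalizes $\beta_{\mathbf c}$. Put

$$t_m=-\beta_{\mathbf c}(S_m,S_m),\qquad K_m=K(S_m),\qquad W_m=W(S_m).$$

Then (3.4) follows from $\beta_{\mathbf c+t\mathbf e_2}=\beta_{\mathbf c}+t\beta_{\mathbf e_2}$.

It remains to prove the norm estimates. Let $\Delta_l$ be the tridiagonal matrix of order $l$ with $2$ on the diagonal and $-1$ beside it. Let $\Delta$ be the operator on $\mathbb R^{n\times n}$ that acts as $\Delta_l$ on each diagonal of length $l$. Multiplication by $1-zw$ takes differences along the diagonals, with zero values outside the matrix. Therefore

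$$\iint|1-zw|^2|\widehat X|^2=\langle\Delta X,X\rangle .$$

By (3.10), the matrices $\Delta^{1/2}K_m$ are orthonormal. It follows that

$$\sum_m\|K_m\|_F^2\le\operatorname{tr}\Delta^{-1},\qquad\Big\|\sum_my_mK_m\Big\|_F^2\le\|\Delta^{-1}\|\,\|\mathbf y\|^2 .$$

The diagonal entries of $\Delta_l^{-1}$ are $i(l+1-i)/(l+1)$, so $\operatorname{tr}\Delta_l^{-1}=l(l+2)/6$. As $n\ge3$,

$$\operatorname{tr}\Delta^{-1}=\frac{n(n+2)}6+2\sum_{l=1}^{n-1}\frac{l(l+2)}6=\frac{n(2n^2+6n+1)}{18}\le\frac{n^3}4.$$

The least eigenvalue of $\Delta$ is $4\sin^2\frac{\pi}{2n+2}\ge\frac9{(n+1)^2}\ge\frac4{n^2}$. This proves (3.5) and (3.6) for $\{K_m\}$.

Multiplication by $z-w$ takes differences along the antidiagonals, which have the same lengths as the diagonals. The second equality in (3.10) therefore gives the same estimates for $\{W_m\}$. $\square$

We can now describe the conditioning along every line parallel to $\mathbf e_2$. Let

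$$\Gamma(\mathbf c)=\det\Big(\operatorname{tr}\big(A(\mathbf c)^{i-1}A_j\big)\Big)_{i,j=1}^n .$$

This is the Jacobian determinant of the power sums $\frac1i\sum_l\lambda_l(\mathbf c)^i$, $1\le i\le n$. It is a homogeneous polynomial of degree $N$.

**Theorem 3.1.** *Let $\mathbf c\in\mathbb R^n$, and let $t_1,\ldots,t_N$ be the real numbers in Lemma 3.3. Then the following assertions hold.*

(i) *$\Gamma(\mathbf e_2)\ne0$ and $\Gamma(\mathbf c+t\mathbf e_2)=\Gamma(\mathbf e_2)\prod_m(t-t_m)$. The vector $\mathbf c+t\mathbf e_2$ is well posed if and only if $t\notin\{t_1,\ldots,t_N\}$.*

(ii) *If $\tau:=\min_m|t_m|>0$, then*
$$\frac1{4\tau}\le\chi(\mathbf c)\le\frac{n^2}{4\tau}.$$

(iii) *For each $\zeta>0$,*
$$\operatorname{meas}\{t\in\mathbb R:\chi(\mathbf c+t\mathbf e_2)>\zeta\}\le\frac{3n^3}{\zeta}. \tag{3.11}$$

*Proof.* By (3.4), $L_{\mathbf c+t\mathbf e_2}$ is invertible exactly when $t$ differs from every $t_m$, and then

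$$L_{\mathbf c+t\mathbf e_2}^{-1}X=\sum_m\frac{\langle W_m,X\rangle}{t-t_m}\,K_m\quad\text{for each }X\in\mathcal W. \tag{3.12}$$

(i) The second statement follows from Lemma 3.2. For the first, consider the map $(\mathbf x,K)\mapsto A(\mathbf x)+[A(\mathbf c),K]$ from $\mathbb R^n\times\mathcal K$ to the symmetric matrices. We compute the modulus of its determinant, in orthonormal bases, in two ways.

If the target is split into the Toeplitz matrices and $\mathcal W$, the map is block triangular with diagonal blocks $\mathbf x\mapsto A(\mathbf x)$ and $L_{\mathbf c}$. If we conjugate by $Q(\mathbf c)$ and split the target into diagonal and off-diagonal parts, it is again block triangular. The diagonal blocks are now $J(\mathbf c)$ and the map (3.3). Hence, for a constant $C_n>0$,

$$C_n|\det L_{\mathbf c}|=|\det J(\mathbf c)|\prod_{i<j}\big(\lambda_j(\mathbf c)-\lambda_i(\mathbf c)\big)=|\Gamma(\mathbf c)|.$$

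The last equality holds because $\operatorname{tr}(A(\mathbf c)^{i-1}A_j)=\sum_l\lambda_l(\mathbf c)^{i-1}[J(\mathbf c)]_{lj}$.

Apply this identity at $\mathbf c+t\mathbf e_2$. By (3.4), the polynomial $\Gamma(\mathbf c+t\mathbf e_2)^2$ is a positive multiple of $\prod_m(t-t_m)^2$. Thus $\Gamma(\mathbf c+t\mathbf e_2)$ is a nonzero multiple of $\prod_m(t-t_m)$. By homogeneity, its leading coefficient is $\Gamma(\mathbf e_2)$.

(ii) By duality, the second inequality in (3.6) gives $\sum_m\langle W_m,X\rangle^2\le\frac{n^2}4\|X\|_F^2$. The upper bound now follows from (3.12) at $t=0$ and the first inequality in (3.6). For the lower bound, choose $m$ with $|t_m|=\tau$. Then $L_{\mathbf c}K_m=-t_mL_{\mathbf e_2}K_m$ by (3.4), and $\|L_{\mathbf e_2}\|\le2\|A_2\|\le4$.

(iii) Give the linear maps from $\mathcal W$ to $\mathcal K$ the Hilbert–Schmidt norm, which is Euclidean and dominates the operator norm. In (3.12), the map $v_m:X\mapsto\langle W_m,X\rangle K_m$ has norm $\|K_m\|_F\|W_m\|_F$. By (3.5) and the Cauchy–Schwarz inequality, $\sum_m\|v_m\|\le n^3/4$. Lemma 3.1 gives (3.11). $\square$

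For example, when $n=3$ one finds $\Gamma(\mathbf c)=24\,c_2(c_2-c_3)(c_2+c_3)$.

**Corollary 3.1.** *Let $\mathbf c$ be a random vector such that, given its other entries, $c_2$ has a conditional density bounded by $\rho$. Then, for all $\zeta,\varepsilon>0$,*

$$\mathbb P\{\chi(\mathbf c)>\zeta\}\le\frac{3\rho n^3}{\zeta}\quad\text{and}\quad\mathbb P\{g(\mathbf c)<\varepsilon\}\le3\rho n^3\varepsilon. \tag{3.13}$$

*Proof.* Condition on the other entries and apply (3.11). The second estimate follows from the first and Lemma 3.2. $\square$

**Remark 3.1.** *Theorem 3.1(ii) also covers discrete distributions. Suppose that $c_2$ is independent of the other entries and uniform on $\nu$ points that are at least $h$ apart. Each of the $N$ ill-posed values of $c_2$ is at distance less than $h/2$ from at most one of these points. Hence $\chi(\mathbf c)\le n^2/(2h)$ with probability at least $1-N/\nu$.*

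## 4 Convergence analysis

To use Corollary 3.1, we need a form of [17, Theorem 3.1] with explicit constants. The simultaneous induction below follows the plan of that proof. We measure the error of $P_k$ by a residual matrix, which keeps the dependence on $n$ visible.

**Lemma 4.1.** *Let $\mathbf c^*$ be a well-posed solution of (1.2), and let*

$$0<\delta\le\frac{g(\mathbf c^*)}{400\,n\,\|J(\mathbf c^*)^{-1}\|}. \tag{4.1}$$

*If $\|\mathbf c^0-\mathbf c^*\|\le\delta$ and $\|I-B_0J_0\|\le\frac14$, then Algorithm 1 recovers $\mathbf c^*$, and*

$$\|\mathbf c^k-\mathbf c^*\|\le2\delta\,2^{-2^k},\qquad\|I-B_kJ_k\|\le\tfrac12\,2^{-2^k}\quad\text{for each }k\ge0. \tag{4.2}$$

*Moreover, $J_0$ is nonsingular for every such $\mathbf c^0$.*

*Proof.* Write

$$g=g(\mathbf c^*),\quad\alpha=\sqrt{2n},\quad\kappa=\alpha\|J(\mathbf c^*)^{-1}\|,\quad h=\alpha\delta,\quad\varepsilon_k=2^{-2^k}.$$

Then $\kappa\ge1$ by (2.2), and $h/g\le1/(200\kappa)$ by (4.1). Put $\Lambda=\operatorname{diag}(\boldsymbol\lambda^*)$ and $D_k=P_k^TA(\mathbf c^*)P_k-\Lambda$. We prove by induction that

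$$\alpha\|\mathbf c^k-\mathbf c^*\|\le2h\varepsilon_k,\qquad\|D_k\|_F\le4h\varepsilon_k, \tag{4.3}$$

$$\|I-B_kJ_k\|\le\tfrac12\varepsilon_k,\qquad\alpha\|B_k\|\le4\kappa(1-\varepsilon_k). \tag{4.4}$$

Let $k=0$. The first inequalities in (4.3) and (4.4) are assumptions. We have

$$D_0=P_0^TA(\mathbf c^*-\mathbf c^0)P_0+\operatorname{diag}\big(\lambda_i(\mathbf c^0)-\lambda_i^*\big),$$

so (2.1) and the Hoffman–Wielandt inequality give $\|D_0\|_F\le2h$.

Put $V=Q(\mathbf c^*)^TP_0$, with the signs of the columns of $Q(\mathbf c^*)$ chosen so that $V_{ii}\ge0$. Since $\Lambda V-V\Lambda=VD_0$,

$$\|V-I\|_F^2=2\sum_i(1-V_{ii})\le2\sum_i(1-V_{ii}^2)=2\sum_{i\ne j}V_{ij}^2\le\frac{8h^2}{g^2}.$$

By (2.2), $\|J(\mathbf c^*)^{-1}\|\,\|J_0-J(\mathbf c^*)\|\le6\kappa h/g\le0.03$. Thus $J_0$ is nonsingular, and

$$\alpha\|B_0\|\le\alpha\|B_0J_0\|\,\|J_0^{-1}\|\le\frac{1.25\,\kappa}{0.97}\le2\kappa .$$

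This settles the case $k=0$.

Assume now that (4.3) and (4.4) hold for $k$, and write $D$, $Y$, $\varepsilon$ for $D_k$, $Y_k$, $\varepsilon_k$. We first show that the diagonal of $D$ is of second order. The matrix $\Lambda+D-\lambda_i^*I$ is singular. Deleting its $i$th row and column leaves a matrix $M_i$ with $\|M_i^{-1}\|\le2/g$, because $\|D\|\le2h\le g/2$. The Schur complement of $M_i$ must vanish, that is,

$$D_{ii}=\mathbf b_i^TM_i^{-1}\mathbf b_i,$$

where $\mathbf b_i$ is the $i$th column of $D$ without its diagonal entry. Summing the moduli over $i$, we get

$$\|\mathbf d(D)\|\le\frac2g\|D\|_F^2\le\frac{0.16\,h\varepsilon^2}{\kappa}. \tag{4.5}$$

Since $J_k\mathbf c^*-\boldsymbol\lambda^*=\mathbf d(D)$, step (a) gives

$$\mathbf c^{k+1}-\mathbf c^*=(I-B_kJ_k)(\mathbf c^k-\mathbf c^*)-B_k\mathbf d(D).$$

Therefore $\alpha\|\mathbf c^{k+1}-\mathbf c^*\|\le(1+0.64)h\varepsilon^2\le2h\varepsilon_{k+1}$.

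Put $F=P_k^TA(\mathbf c^{k+1}-\mathbf c^*)P_k$, so that $\|F\|_F\le2h\varepsilon^2$. By step (b), $-[\Lambda,Y]$ is the off-diagonal part of $D+F$. Hence

$$\|Y\|\le\frac{4h\varepsilon+2h\varepsilon^2}{g}\le\frac{\varepsilon}{40\kappa}. \tag{4.6}$$

Let $Z=(I-\frac12Y)^{-1}$. As $Y$ is skew-symmetric, $\|Z\|\le1$ and $Z^T=(I+\frac12Y)^{-1}$. By step (c),

$$\begin{aligned}D_{k+1}&=Z^T\Big((I-\tfrac12Y)(\Lambda+D)(I+\tfrac12Y)-(I+\tfrac12Y)\Lambda(I-\tfrac12Y)\Big)Z\\&=Z^T\Big([\Lambda,Y]+D+\tfrac12[D,Y]-\tfrac14YDY\Big)Z.\end{aligned}$$

It follows from (4.5) and (4.6) that

$$\|D_{k+1}\|_F\le\|\mathbf d(D)\|+\|F\|_F+2\|Y\|\,\|D\|_F\le(0.16+2+0.2)h\varepsilon^2\le4h\varepsilon_{k+1}.$$

Thus (4.3) holds for $k+1$.

Finally, $\|P_{k+1}-P_k\|=\|YZ\|\le\|Y\|$. By (2.2), (4.4) and (4.6), the matrix $E=I-B_kJ_{k+1}$ satisfies

$$\|E\|\le\tfrac12\varepsilon+8\kappa\|Y\|\le0.7\,\varepsilon .$$

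Step (d) gives $I-B_{k+1}J_{k+1}=E^2$ and $B_{k+1}=(I+E)B_k$. Hence

$$\|I-B_{k+1}J_{k+1}\|\le0.49\,\varepsilon^2,\qquad\alpha\|B_{k+1}\|\le4\kappa(1+\varepsilon)(1-\varepsilon).$$

This is (4.4) for $k+1$, and the induction is complete.

The estimates (4.2) follow. Also $J_k\mathbf c^k-\boldsymbol\lambda^*=J_k(\mathbf c^k-\mathbf c^*)+\mathbf d(D_k)\to\mathbf 0$, so the run recovers $\mathbf c^*$. $\square$

Our main convergence result is the following.

**Theorem 4.1.** *Let $\mathbf c^*$ be a random vector with $\|\mathbf c^*\|_\infty\le M$. Suppose that, given the other entries, $c_2^*$ has a conditional density bounded by $\rho$. Prescribe the eigenvalues of $A(\mathbf c^*)$, let $\eta\in(0,1)$, and put*

$$\delta=\frac{\eta^2}{7200\,M\rho^2n^8}.$$

*Then, with probability at least $1-\eta$, both of the following assertions hold.*

(i) *$\mathbf c^*$ is well posed, and*
$$g(\mathbf c^*)\ge\frac{\eta}{3\rho n^3},\qquad\|J(\mathbf c^*)^{-1}\|\le\frac{6M\rho n^4}{\eta}.$$

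(ii) *For every $\mathbf c^0$ with $\|\mathbf c^0-\mathbf c^*\|\le\delta$, the matrix $J_0$ is nonsingular, and Algorithm 1 recovers $\mathbf c^*$ with the estimates (4.2) whenever $\|I-B_0J_0\|\le\frac14$.*

*Proof.* By Corollary 3.1, $\chi(\mathbf c^*)\le3\rho n^3/\eta$ with probability at least $1-\eta$. Since $s(\mathbf c^*)\le2\|A(\mathbf c^*)\|\le2nM$, Lemma 3.2 gives (i). Then $\delta$ satisfies (4.1), and Lemma 4.1 gives (ii). $\square$

**Remark 4.1.** *The initial guess may depend on $\mathbf c^*$, as a chopped guess does. The tolerance $\frac14$ for $B_0$ is independent of $n$ and covers all the values tested in [17, Table 2]. Assertion (i) concerns only the problem, so it can also be used in the analysis of other local methods.*

## 5 The random test problems

We now take $\mathbf c^*$ uniform on $[0,10]^n$ and show that the radius does tend to zero.

Let $R$ be the matrix that reverses the order of the coordinates. Call a vector $\mathbf x$ *even* if $R\mathbf x=\mathbf x$ and *odd* if $R\mathbf x=-\mathbf x$. Every $A(\mathbf c)$ commutes with $R$, so the eigenvector of a simple eigenvalue is even or odd. The importance of these parities for (1.2) is well known [8, 20]. We use the facts that Algorithm 1 never changes them, while a small change in the entries can.

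**Lemma 5.1.** *Suppose that $\mathbf c^*$ solves (1.2) and that the $\lambda_i^*$ are distinct. Let $b>0$ and $G=A(\mathbf c^*-b\mathbf 1)$. Then*

$$r(\mathbf c^*)\le r_0:=\frac{10\|G\|}{n}+\frac{20b}{n^2}.$$

*Proof.* Let $\mathbf c^0$ be well posed. Then $RP_0=P_0\Sigma$ for a diagonal matrix $\Sigma$ of signs. If $RP_k=P_k\Sigma$, then $P_k^TA(\mathbf c^{k+1})P_k$ commutes with $\Sigma$. So does $Y_k$, and hence $RP_{k+1}=P_{k+1}\Sigma$. The first column $\mathbf p_1^k$ of $P_k$ therefore always has the parity of $\mathbf q_1(\mathbf c^0)$.

If this parity differs from that of $\mathbf q_1(\mathbf c^*)$, then $\mathbf p_1^k\perp\mathbf q_1(\mathbf c^*)$, and so

$$[J_k\mathbf c^k]_1=(\mathbf p_1^k)^TA(\mathbf c^k)\mathbf p_1^k\ge\lambda_2^*-\|A(\mathbf c^k-\mathbf c^*)\|.$$

Such a run cannot recover $\mathbf c^*$. We shall find starting points of both parities near $\mathbf c^*$.

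For $\theta\in[\frac\pi2,\pi]$, put $x_j=j-\frac{n+1}2$ and

$$\mathbf u=(\cos x_j\theta)_{j=1}^n,\qquad\mathbf v=(\sin x_j\theta)_{j=1}^n,\qquad\mathbf z_\theta=(\cos(j-1)\theta)_{j=1}^n.$$

Then $\mathbf u$ is even, $\mathbf v$ is odd, $\|\mathbf z_\theta\|_\infty=1$ and $A(\mathbf z_\theta)=\mathbf u\mathbf u^T+\mathbf v\mathbf v^T$. Moreover,

$$\|\mathbf u\|^2+\|\mathbf v\|^2=n,\qquad\|\mathbf u\|^2-\|\mathbf v\|^2=\frac{\sin n\theta}{\sin\theta},$$

$$|\mathbf 1^T\mathbf u|=\Big|\frac{\sin(n\theta/2)}{\sin(\theta/2)}\Big|\le\sqrt2,\qquad\mathbf 1^T\mathbf v=0.$$

At $\theta_1=\pi$ and $\theta_2=\pi-\frac{3\pi}{2n}$, the difference $\|\mathbf u\|^2-\|\mathbf v\|^2$ equals $(-1)^{n-1}n$ and $(-1)^n/\sin\frac{3\pi}{2n}$, respectively. These values have opposite signs, and both exceed $n/5$ in modulus.

Fix $\theta\in\{\theta_1,\theta_2\}$. Let $\mathbf w$ be the longer of $\mathbf u$ and $\mathbf v$, and let $\mathbf w'$ be the shorter. Consider

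$$A(\mathbf c^*-r_0\mathbf z_\theta)=G+b\mathbf 1\mathbf 1^T-r_0(\mathbf u\mathbf u^T+\mathbf v\mathbf v^T).$$

Its Rayleigh quotient at $\mathbf w$ is at most $\|G\|+4b/n-r_0\|\mathbf w\|^2$. At every vector of the other parity, the quotient is at least $-\|G\|-r_0\|\mathbf w'\|^2$. The first bound is strictly smaller than the second, because

$$r_0\big(\|\mathbf w\|^2-\|\mathbf w'\|^2\big)>\frac{r_0n}5=2\|G\|+\frac{4b}n.$$

Thus the least eigenvalue occurs only in the parity class of $\mathbf w$. By continuity, this remains true near $\mathbf c^*-r_0\mathbf z_\theta$.

The two angles give opposite parities, and well-posed vectors are dense by Theorem 3.1(i). For each $r>r_0$ there is therefore a well-posed $\mathbf c^0$ with $\|\mathbf c^0-\mathbf c^*\|_\infty<r$ from which $\mathbf c^*$ is not recovered. $\square$

**Theorem 5.1.** *Let $n\ge3$ and $\eta\in(0,1)$. Let $\mathbf c^*$ be uniform on $[0,10]^n$, and prescribe the eigenvalues of $A(\mathbf c^*)$. Then $\mathbf c^*$ is almost surely well posed, and each inequality in (1.3) holds with probability at least $1-\eta$.*

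*Furthermore, let $\mathbf c^0$ be obtained by chopping $\mathbf c^*$ to $p$ decimal places, where*

$$p\ge8.5\log_{10}n+2\log_{10}(1/\eta)+3. \tag{5.1}$$

*Then, with probability at least $1-\eta$, Algorithm 1 with $B_0=J_0^{-1}$ converges to $\mathbf c^*$ with root-convergence rate at least 2.*

*Proof.* Almost sure well-posedness follows from Theorem 3.1(i). Theorem 4.1 applies with $M=10$ and $\rho=1/10$, which gives $\delta=\eta^2/(720n^8)$. Since $\|\mathbf x\|\le\sqrt n\|\mathbf x\|_\infty$, this proves the lower bound in (1.3) and the assertion on chopping.

For the upper bound, apply Lemma 5.1 with $b=5$. We estimate $\|G\|$ by a standard argument (compare [15]). Put $\xi_j=c_j^*-5$. The matrix $G$ is a principal submatrix of a symmetric circulant matrix of order $2n-1$. Each eigenvalue of that circulant is one of the $n$ numbers

$$\xi_1+2\sum_{j=2}^n\xi_j\cos\frac{2\pi(j-1)l}{2n-1},\qquad l=0,\ldots,n-1.$$

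Each is a sum of $n$ independent centered variables with values in $[-10,10]$. Hoeffding's inequality and the union bound give

$$\mathbb P\{\|G\|>y\}\le2n\,e^{-y^2/(200n)}.$$

Hence, with probability at least $1-\eta$,

$$r(\mathbf c^*)\le10\sqrt{\frac{200\ln(2n/\eta)}n}+\frac{100}{n^2}\le160\sqrt{\frac{\ln(2n/\eta)}n}.\qquad\square$$

**Remark 5.1.** *The first power of $\varepsilon$ in (3.13) cannot be improved. Let $n\ge5$, and apply the construction in Lemma 5.1 at the center $5\cdot\mathbf 1$ of the cube, with $b=5$ and $G=0$. It gives two interior points at which the difference between the least even and the least odd eigenvalue has opposite signs. This difference is Lipschitz continuous and is at least $g(\mathbf c)$ in modulus. It vanishes somewhere on every small translate of the segment joining the two points. Thus, for the uniform distribution, $\mathbb P\{g(\mathbf c)<\varepsilon\}\ge C\varepsilon$ for small $\varepsilon$, with $C>0$ depending on $n$. This agrees with the absence of level repulsion predicted in [4].*

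**Remark 5.2.** *For fixed $\eta$, (1.3) places the required number of decimals, $\log_{10}(1/r(\mathbf c^*))$, between $(\frac12-o(1))\log_{10}n$ and $(\frac{17}2+o(1))\log_{10}n$. We have determined its order but not the constant, and the bounds are not meant to predict the figures observed for $n\le300$. The upper bound on $r(\mathbf c^*)$ concerns the worst initial guess of a given accuracy. It does not assert that the chopped guess itself fails, and a run that does not recover $\mathbf c^*$ may still reach another solution of (1.2).*
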